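# A Half-Data Threshold for Sequential Oblivious Sketching in Linear Models with Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential sketching methods work first on oblivious sketches of an $N\times d$ regression problem. They then use a few full-data iterations to reach the prediction accuracy of ordinary least squares (OLS). We ask when a few iterations can suffice if the noise entries are independent and centered but not identically distributed. We allow any oblivious sketch with $m$ rows and unlimited computation, and we count adaptive full-data gradients. Let $N$ be large and $d\le\sqrt N$.

If $m\le(1/2-\epsilon)N$, every method with at most $\sqrt{\epsilon d/80}-2$ gradients has an instance on which, with probability at least $\epsilon/3$, its error exceeds $N$ times the mean OLS error. If $m\ge N/2+N/\log N$, a constant number of gradients suffices with high probability.

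Suppose next that the noise levels differ by at most a factor $N^\ell$, and that $d$ is large enough in terms of $\ell$. For large $\ell$, the optimal number of gradients has order $\ell$ when $dN^{1/5}\le m\le\sqrt{Nd}/10$, and order $\log\ell$ when $1000\sqrt{Nd}\le m\le N/10$. The constant and logarithmic upper bounds are information-theoretic.

## 1. Introduction

We study the model
$$Y=X\beta+\zeta,$$
in which $X\in\mathbb R^{N\times d}$ has full column rank and $\zeta$ has mean zero. The OLS estimator and its mean prediction error are
$$\hat\beta=(X^\top X)^{-1}X^\top Y,\qquad \delta_{\rm OLS}=\mathbb E\|X(\hat\beta-\beta)\|.$$

Several solvers approach this accuracy through sketches of growing size [1, 2, 3]. The SPCG method of Chen, Xie, Yang and Zheng [1] runs preconditioned conjugate gradients (PCG) on nested sketches with up to $N/2$ rows, and then takes $s$ steps on the full data. For noise of covariance $\sigma^2I_N$, their Theorem 3.2 bounds the mean error by an initialization term plus
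$$[1+4^{-s}(1+5C_0/3)]\,\delta_{\rm OLS}.$$
Here $C_0$ bounds the ratios $\delta_i/\delta_{\rm OLS}$, where $\delta_i$ is the mean error of the $i$th sketched estimator.

For i.i.d. Gaussian noise and a sketch with $m_i\gg d$ rows, this ratio is about $\sqrt{N/m_i}$ [4]. In general it can be much larger. OLS is insensitive to noise on rows of low leverage, while an oblivious sketch mixes that noise into the informative rows. Lee and Ng [5] study this homogenizing effect in the context of inference. The authors of [1] suggest improving SPCG by changing its solver, sketch or schedule. We ask whether any such change can make the number of full-data iterations independent of the noise distribution.

The answer changes when the sketch has half as many rows as the data. Below this threshold, no method that succeeds with high probability has a gradient count bounded independently of both the noise and $d$. This remains true for independent noise of covariance $\sigma^2I_N$, under the first-moment criterion of [1]. Slightly above the threshold, a constant count is possible. At a second transition, $m\asymp\sqrt{Nd}$, the dependence on the ratio of noise levels drops from logarithmic to doubly logarithmic.

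The closest lower bounds we know are of three kinds. Pilanci and Wainwright [6] and Epperly and Webber [7] treat estimation from the sketch alone. Lacotte and Pilanci [8] find optimal rates for span-based iterations with Gaussian or Hadamard preconditioners. The bounds in [9, 10] cover arbitrary adaptive algorithms, but these receive no sketch. Our lower bounds allow an arbitrary oblivious sketch followed by arbitrary adaptive gradients, and they require only statistical accuracy.

The proofs borrow four ideas:

- Gaussian conditioning under adaptive queries, as in [9];
- the leave-one-out argument for uniform sampling [11];
- rank counting along a random order, which underlies the area theorem for erasure channels [12];
- stable sparse recovery from barely more measurements than nonzeros [13].

Section 2 defines the class of methods. Section 3 states the bounds, Section 4 concludes, and Appendix A contains the proofs.

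## 2. Two-stage methods

### 2.1 Notations and preliminaries

Throughout, $d\le\sqrt N$, and $N$ exceeds a sufficiently large constant. That constant depends on $\epsilon$ in Theorem 3.1(a) and is otherwise absolute. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm. An index set used as a subscript selects rows of the data or columns of a sketch.

Let $U$ be an orthonormal basis of $\operatorname{range}(X)$, and let $\nu_j$ be the norm of its $j$th row. The noise entries are independent and centered, with $\mu_j=\mathbb E|\zeta_j|<\infty$. The *spread* of the noise is
$$\Lambda=\max_j\mu_j/\min_j\mu_j .$$
We have $\delta_{\rm OLS}=\mathbb E\|U^\top\zeta\|$ and $\max_j\nu_j\ge N^{-1/2}$. Hence Jensen's inequality gives, for every fixed index set $\mathcal I$,
$$\mathbb E\|U_{\mathcal I}^\top\zeta_{\mathcal I}\|\le\delta_{\rm OLS},\qquad \nu_j\mu_j\le\delta_{\rm OLS},\qquad \mathbb E\|\zeta\|\le N^{3/2}\Lambda\,\delta_{\rm OLS}.\tag{1}$$
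The last bound is used only when $\Lambda<\infty$.

**Lemma 2.1** ([14, Theorem II.13], [15, Proposition A.3]). *Let $G$ be an $n\times p$ standard Gaussian matrix with $n\ge p$. With probability at least $1-2e^{-t^2/2}$, its singular values lie in $\sqrt n\pm(\sqrt p+t)$. If $p\ge2$, then*
$$\Pr\{\sigma_{\min}(G)<a\}\le(e\sqrt n\,a)^{n-p+1}.$$

### 2.2 The framework

**Definition 2.2.** An *$(m,T)$-method* draws $S\in\mathbb R^{m\times N}$ from any distribution, independently of the data.

- In Stage I it receives $S$, $SX$ and $SY$.
- In Stage II it adaptively chooses $x_1,\dots,x_T$ and receives the gradients $g(x_t)=X^\top(Xx_t-Y)$.

It then returns an estimate $\tilde\beta$. It may be randomized and may use unlimited computation, but it has no other access to the data.

Several oblivious sketches can be stacked into one, and only their joint rank matters. The iterates of $s$ full-data PCG steps are determined by $s+1$ gradients. Thus SPCG with largest sketch size $m_K$ and an $r$-row preconditioning sketch is an $(m_K+r,s+1)$-method, whatever solver it uses in Stage I.

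We say that a method *fails* if
$$\|X(\tilde\beta-\beta)\|>N\delta_{\rm OLS}.$$
Probabilities refer to both the noise and the method.

## 3. Bounds on the number of full-data gradients

The first result applies to every sketch that keeps a fixed fraction below one half of the rows.

**Theorem 3.1 (Below half the data).** *For every $(m,T)$-method the following statements hold.*

*(a) Let $0<\epsilon<1/2$, $m\le(1/2-\epsilon)N$ and $d\ge80(T+2)^2/\epsilon$. There are $X$, $\beta$ and a noise law of finite spread on which the method fails with probability at least $\epsilon/3$.*

*(b) Let $m\le N/10$ and $d\ge480(T+2)^2$. There is an instance of spread at most $N^{2^{T+5}}$ on which the method fails with probability at least $1/18$.*

*In both parts, the noise can be taken Gaussian with at most two distinct variances. Alternatively, it can be taken non-Gaussian with independent entries and covariance $\sigma^2I_N$.*

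The factor $1/2$ arises because an informative row must be concealed twice. One set of rows masks its features, and a disjoint set masks its response. For smaller sketches, a much smaller spread already causes failure.

**Theorem 3.2 (Small sketches).** *Let $m\le\sqrt{Nd}/10$ and $T\le d/4-1$. Every $(m,T)$-method fails with probability at least $4/5$ on some instance of spread at most $N^{10T+16}$. Both choices of noise in Theorem 3.1 are available.*

With no sketch at all, $d+1$ gradients determine $\hat\beta$. So for unrestricted spread, a sketch of this size saves at most a constant factor.

In the equal-variance instances of both theorems, $\delta_{\rm OLS}$ is far below $\sigma\sqrt d$. They give no lower bound for the weaker target $\sigma\sqrt d$.

**Theorem 3.3 (Upper bounds).** *Let $\ell\ge1$. In each case below there is an $(m,T)$-method such that, for all $X$ and $\beta$,*
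$$\|X(\tilde\beta-\hat\beta)\|\le\delta_{\rm OLS}/N$$
*with at least the stated probability.*

| | Sketch size | Spread | Gradients $T$ | Probability |
|---|---|---|---|---|
| (a) | $m\ge dN^{1/5}$ | at most $N^\ell$ | at most $20\ell+C$ | $1-C/N$ |
| (b) | $m\ge1000\sqrt{Nd}$ | at most $N^\ell$ | at most $\log_{3/2}\ell+C$ | $0.99$ |
| (c) | $m\ge N/2+N/\log N$ | arbitrary | at most $C$ | $1-C/N$ |

Part (a) is ordinary sketch-and-precondition and is included for comparison. The methods in (b) and (c) search over all data sets compatible with the sketch, and we claim no bound on their running time.

Let $T^*(m,\ell)$ be the least $T$ for which some $(m,T)$-method achieves $\|X(\tilde\beta-\hat\beta)\|\le\delta_{\rm OLS}$ with probability $0.99$ on every instance of spread at most $N^\ell$. By Markov's inequality, such a method fails with probability at most $0.01+1/(N-1)<1/18$. The three theorems therefore give the following.

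**Corollary 3.4.** *For $\ell\ge1$,*
$$
\begin{aligned}
\min\{\ell/10,\ d/4\}-2&\le T^*\le\min\{20\ell+C,\ d+1\}&&\text{if } dN^{1/5}\le m\le\sqrt{Nd}/10,\\
\min\{\log_2\ell,\ \sqrt d/22\}-5&\le T^*\le\log_{3/2}\ell+C&&\text{if } 1000\sqrt{Nd}\le m\le N/10,\\
0&\le T^*\le C&&\text{if } m\ge N/2+N/\log N.
\end{aligned}
$$

**Remark 3.5 (The schedules of SPCG).** The tuned schedule in [1] ends at $m_K=N/4$, which is in the range of Theorem 3.1(a). The default $m_K=N/2$ lies between Theorems 3.1(a) and 3.3(c). There we show only that $C_0$ is unbounded.

Let $X$ consist of the coordinate vectors of a random $d$-set $\mathcal H$. Use Gaussian noise of standard deviation $1$ on $\mathcal H$ and $\Lambda$ elsewhere. Let $P$ project onto the row space of a sketch with $N/2$ rows.

If $SX$ has full rank, each coordinate of the sketched estimator is $a^\top Y$, where $a=Pa$ and $a_{\mathcal H}=e_j$. Hence $\|a_{\mathcal H^c}\|^2\ge1/P_{jj}-1$. At least $N/3$ indices have $P_{jj}\le3/4$, and with probability at least $1/5$ the set $\mathcal H$ contains $d/6$ of them. A centered Gaussian vector has mean norm at least $\sqrt{2/\pi}$ times its root-mean-square norm. On this event, either $SX$ is singular or $\delta_K\ge\Lambda\delta_{\rm OLS}/6$.

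**Remark 3.6 (Obliviousness is essential).** Mix uniform and leverage sampling, as in [16]: keep row $j$ with probability $p_j=\min\{1,m/N+m\nu_j^2/d\}$ and give it weight $p_j^{-1/2}$. For $Cd\log(2d)\le m\le N$, the matrix Chernoff bound gives $U^\top S^\top SU\succeq I/2$ with probability $0.99$.

Given $\zeta$, the vector $U^\top S^\top S\zeta$ has mean $U^\top\zeta$ and total variance at most $(N/m)\sum_j\nu_j^2\zeta_j^2$. Symmetrization and Khintchine's inequality give $\mathbb E(\sum_j\nu_j^2\zeta_j^2)^{1/2}\le C\delta_{\rm OLS}$. With probability $0.98$, the sketched estimator therefore has mean error at most $C\sqrt{N/m}\,\delta_{\rm OLS}$, whatever the spread.

## 4. Conclusions

Consider tall problems with arbitrary independent centered noise. An oblivious sketch and a bounded number of gradients can give OLS accuracy with high probability when the sketch keeps more than half of the rows. They cannot when it keeps a fixed smaller fraction. Changing the inner solver or the schedule does not remove this obstruction, but data-dependent sampling does.

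The behavior at $m=N/2$ remains open. So do the optimality of the $\sqrt d$ bound and the existence of efficient methods matching Theorem 3.3(b) and (c).

## Appendix A. Proofs of the main results

We write $a\lesssim b$ for $a\le N^Cb$, and TV for total variation distance. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in the method.

### A.1 Auxiliary lemmas

A vector is *$L$-spanned* by a family if it is a linear combination of that family whose coefficient vector has norm at most $L$.

**Lemma A.1.** *Let $a_1,\dots,a_N\in\mathbb R^r$. Let $\mathcal J$ be a uniform $p$-subset of indices, $p<N$, and let $j$ be uniform outside $\mathcal J$. Then $a_j$ is $1$-spanned by $(a_i)_{i\in\mathcal J}$ except with probability at most $2r/(p+1)$.*

*Proof.* Condition on $\mathcal J\cup\{j\}$. Let $P$ project onto the row space of the matrix with these $p+1$ columns. At most $2r$ diagonal entries of $P$ exceed $1/2$. If $P_{jj}\le1/2$, then $(I-P)e_j/(1-P_{jj})$ is a kernel vector with $j$th entry $1$ and squared norm at most $2$. ∎

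The next lemma drives both lower bounds. Let $G$ be a standard Gaussian matrix, let $\xi\sim\mathcal N(0,I_d)$, and let $\theta\sim\mathcal N(\theta_0,\Omega^2)$ with $\Omega\succ0$. Assume that they are independent and have at most $3N^{3/2}$ entries in total. By Markov's inequality, the event
$$\mathcal E=\{\|G\|_F^2+\|\xi\|^2+\|\Omega^{-1}(\theta-\theta_0)\|^2\le N^2\}$$
has probability $1-o(1)$. For an affine matrix-valued map $M$ and $\eta>0$, put
$$c=M(G)\theta+\eta\xi .$$

A *record* consists of $c$, a fixed linear image $F\theta$, and finitely many linear functionals of $G$. Each functional is chosen from the earlier part of the record. Let $\bar G$ be the orthogonal projection of $G$ onto the span of these functionals. Let $G'$ be a fresh standard Gaussian matrix on the orthogonal complement. For a fixed record, define
$$\bar M=M(\bar G),\qquad \Sigma(y)=\eta^2I+\operatorname{Cov}(M(G')y).$$
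Call $y$ *$b$-stable* if
$$\|\Omega^{-1}b\|\le1/N,\qquad \|\Sigma(y)^{-1/2}\bar Mb\|\le1/N,$$
and
$$(1-N^{-2})\Sigma(y)\preceq\Sigma(y+\lambda b)\preceq(1+N^{-2})\Sigma(y)\qquad(0\le\lambda\le1).$$

**Lemma A.2.** *Let $b$ and $v$ be functions of the record, with $Fb=0$ and $v^\top b\ne0$. Then*
$$\Pr\{\mathcal E,\ \theta\text{ is $b$-stable},\ |v^\top\theta|\le N^{-2}|v^\top b|\}\le2e^5N^{-2}.$$

*Proof.* Let $\varphi(\cdot\,;\Sigma)$ denote the centered Gaussian density. Consider the reference law in which $c$ is standard Gaussian and independent of $(G,\theta)$. The true law has density $\varphi(c-M(G)\theta;\eta^2I)/\varphi(c;I)$ relative to it.

Under the reference law, condition first on $(c,F\theta)$ and then on the functionals one at a time. Given the record, $G$ is distributed as $\bar G+G'$, and it is independent of $\theta$, which has its prior law conditioned on $F\theta$. By Bayes' formula, the true conditional density of $\theta$ on the affine space $\{y:Fy=F\theta\}$ is
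$$p(y)\propto\varphi(y-\theta_0;\Omega^2)\,\varphi(c-\bar My;\Sigma(y)).$$

The vector $c-\bar M\theta$ is the image of $(G-\bar G,\xi)$ under a linear map $K$ with $KK^\top=\Sigma(\theta)$. So on $\mathcal E$ the point $y=\theta$ satisfies
$$\|\Omega^{-1}(y-\theta_0)\|\le N,\qquad \|\Sigma(y)^{-1/2}(c-\bar My)\|\le N.\tag{2}$$

Fix the record. Let $\mathcal A$ be the set of $b$-stable points that satisfy (2) and $|v^\top y|\le N^{-2}|v^\top b|$. Move from $y\in\mathcal A$ to $y+\lambda b$, where $0\le\lambda\le1$. In $-\log p$, the prior term grows by at most $2$ and the determinant term by at most $1$. The remaining term grows by at most
$$\max_{0\le a\le N}\frac12\left[\frac{(a+1/N)^2}{1-N^{-2}}-a^2\right]\le2 .$$
Thus $p(y)\le e^5p(y+\lambda b)$. For every $y'$, the set $\{\lambda:y'-\lambda b\in\mathcal A\}$ has measure at most $2N^{-2}$. Therefore
$$\int_{\mathcal A}p\le e^5\int_0^1\!\int_{\mathcal A}p(y+\lambda b)\,dy\,d\lambda\le2e^5N^{-2}.\qquad∎$$

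For the upper bounds, fix an integer $k$ and a matrix $\Phi\in\mathbb R^{n\times N}$ with $\|\Phi\|\le N$. Call $W\in\mathbb R^{N\times(d+1)}$ *admissible* if
$$\|Wz+a\|\le N^3\|\Phi(Wz+a)\|\quad\text{for all $z$ and all $k$-sparse $a$}.$$
Let $\operatorname{tail}(w)$ be the $(k+1)$th largest absolute entry of $w$.

**Lemma A.3.** *(i) If $W$ and $W'$ are admissible and $\Phi W=\Phi W'$, then for all $z$,*
$$\|W'z\|\le N^4\|Wz\|,\qquad \|(W-W')z\|\le N^5\operatorname{tail}(Wz).$$
*The same bounds hold with $W$ and $W'$ exchanged.*

*(ii) Let $\Phi$ be standard Gaussian, with $k\ge2$ and $k+d+1\le n\le N$. A fixed $W$ violates the admissibility inequality with probability at most $\binom NkN^{-2(n-k-d)}$.*

*Proof.* (i) The first bound is the case $a=0$ of admissibility. For the second, write $Wz=a+r$, where $a$ is $k$-sparse and $\|r\|\le\sqrt N\operatorname{tail}(Wz)$. Since $\Phi(W'z-a)=\Phi r$, we have $\|W'z-a\|\le N^4\|r\|$. The triangle inequality finishes the argument.

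(ii) For each support of size $k$, the vectors $Wz+a$ form a subspace of dimension at most $k+d+1$. Apply Lemma 2.1 to $\Phi$ on that subspace, use $e\sqrt n\,N^{-3}\le N^{-2}$, and sum over supports. ∎

### A.2 Proof of Theorem 3.1

In part (b), set $\epsilon=1/6$. We construct a random instance that is independent of $S$, and we fix a good realization at the end.

**Step 1: hidden rows.** Order the rows uniformly at random and put $n=\lceil2d/\epsilon\rceil=o(N)$. Let $\mathcal J$ be the first $p$ rows, $\mathcal H$ the next $n$ rows, and $\mathcal Z$ the rest. Call $j\in\mathcal H$ *hidden* if the column $S_j$ is $L$-spanned by $S_{\mathcal J}$ and also by $S_{\mathcal Z}$. We choose $p$ and $L$ so that each position of $\mathcal H$ is hidden with probability at least $\epsilon$.

For (a), let $p$ be uniform on $\{0,\dots,N-n\}$. In any order, at most $m$ columns lie outside the span of their predecessors. By exchangeability,
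$$\Pr\{S_j\notin\operatorname{span}S_{\mathcal J}\}\le\frac m{N-n+1}.$$
Reversing the order gives the same bound for $\mathcal Z$. Both spans therefore contain $S_j$ with probability at least $2\epsilon-o(1)>\epsilon$. By monotone convergence, some finite $L\ge1$ works. It depends on the law of $S$ but not on its realization.

For (b), take $p=\lfloor(N-n)/2\rfloor$ and $L=1$. By Lemma A.1, a row is hidden with probability at least $1-8m/(N-n)>1/6$.

Split the first $d$ positions of $\mathcal H$ into groups numbered $0,\dots,T+1$, each of size at least $\lfloor d/(T+2)\rfloor$. With probability at least $\epsilon/2$, at least a fraction $\epsilon/2$ of $\mathcal H$ is hidden. Condition on such a choice of $S$ and of the three unordered sets.

The number of hidden rows in a group is then hypergeometric, with mean at least $39(T+2)$ and variance at most its mean. Apply Chebyshev's inequality and a union bound. Overall, with probability at least $(\epsilon/2)(35/39)$,
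$$\text{at least $d$ rows are hidden, and each group contains at least $2T+3$ of them.}\tag{3}$$

From now on, fix $S$, the ordered partition satisfying (3), and the remaining randomness of the method. For each hidden $j$ there are $v_j,w_j\in\ker S$ such that $v_j-e_j$ is supported on $\mathcal J$, $w_j-e_j$ is supported on $\mathcal Z$, and both differences have norm at most $L$. In particular, $v_i^\top w_j=\mathbf 1\{i=j\}$.

**Step 2: the instance.** Define
$$\kappa=N^7L,\qquad\gamma_{T+2}=N,\qquad\gamma_t=\kappa\gamma_{t+1}^2,\qquad\Lambda=\kappa\gamma_0=(N^8L)^{2^{T+2}}.$$
For $L=1$ this gives $\Lambda=N^{2^{T+5}}$.

Let $\mathcal Q=\mathcal J\cup\mathcal H$ and $X=D+G$. The matrix $G$ is standard Gaussian on the rows $\mathcal Q$ and zero elsewhere. Column $a$ of $D$ has a single nonzero entry, in the $a$th row of $\mathcal H$. That entry is $\gamma_t$ if the row belongs to group $t$.

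Take $\beta\sim\mathcal N(0,N^{-4}I)$. The noise is Gaussian, with standard deviation $1$ on $\mathcal Q$ and $\Lambda$ on $\mathcal Z$. Since $X_{\mathcal Z}=0$, we have $\delta_{\rm OLS}\le\sqrt d$.

**Step 3: reduction to Lemma A.2.** Put $\theta=D\beta+\zeta$. The laws of $(X,Y)$ and $(X,\theta)$ differ in TV by at most $\mathbb E\|G\beta\|\le1/N$. The vector $\theta$ is independent of $G$ and has independent centered Gaussian entries. Their standard deviation is at least $\gamma_t/N^2$ in group $t$ and equals $\Lambda$ on $\mathcal Z$.

The vectors $X^\top w_j$ are the hidden rows of $X$. By (3), they span $\mathbb R^d$ almost surely. So there is $R=R(X)$ with $SR=0$ and $X^\top R=I$.

Put $Y^\eta=\theta+\eta R\xi$. For sufficiently small $\eta>0$, the law of $(X,Y^\eta)$ is within TV distance $2/N$ of that of $(X,Y)$, and $\Pr\{\|Y^\eta-\theta\|>1\}\le1/N$. Moreover,
$$SY^\eta=S\theta,\qquad X^\top Y^\eta=X^\top\theta+\eta\xi=:c.$$

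Run the method on $(X,Y^\eta)$. Write $x_{T+1}=\tilde\beta$ and $u_t=Xx_t$, so that the $t$th gradient is $X^\top u_t-c$. Define
$$\mathcal F_t=\{v:\operatorname{supp}v\subseteq\mathcal Q,\ Sv=0,\ v\perp u_1,\dots,u_t\},\qquad s_t(y)=\|P_{\mathcal F_t}y\|,$$
where $P_{\mathcal F_t}$ is the orthogonal projector.

**Step 4: induction over the scales.** We claim that, with probability $1-o(1)$,
$$s_t(\theta)\ge\gamma_t/\kappa=\gamma_{t+1}^2\qquad(0\le t\le T+1).\tag{4}$$

For $t=0$, take a hidden $j$ in group $0$. Then $v_j\in\mathcal F_0$ and $\|v_j\|\le NL$, while $v_j^\top\theta$ is Gaussian with standard deviation at least $\gamma_0/N^2$. So (4) fails at $t=0$ with probability at most $N^{-4}$.

For the step from $t\le T$ to $t+1$, take $M(G)=X^\top$, $F=S$, and the record
$$c,\ S\theta,\ SG,\ Gx_1,\ G^\top u_1,\ \dots,\ Gx_t,\ G^\top u_t,\ Gx_{t+1}.$$
Let $\Pi$ project onto $\{x_1,\dots,x_{t+1}\}^\perp$. The unobserved matrices are those with columns in $\mathcal F_t$ and rows in $\operatorname{range}\Pi$. Hence
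$$\Sigma(y)=\eta^2I+s_t(y)^2\,\Pi.$$

Write $\gamma=\gamma_{t+1}$. For a unit vector $\alpha$ indexed by the hidden rows of group $t+1$, put
$$v=\sum_j\alpha_jv_j,\qquad b=\frac{\gamma}{N^4}\sum_j\alpha_jw_j .$$
Choose $\alpha$, as a function of the record, so that both $v$ and $b$ are orthogonal to $u_1,\dots,u_{t+1}$. This imposes at most $2T+2$ linear conditions, so it is possible by (3). Then
$$Sb=0,\qquad v\in\mathcal F_{t+1},\qquad\|v\|\le NL,\qquad v^\top b=\|b_{\mathcal Q}\|=\gamma/N^4 .$$

Suppose that $\mathcal E$ holds and $s_t(\theta)\ge\gamma^2$. We check that $\theta$ is $b$-stable.

- We have $\|\Omega^{-1}b\|\le N^{-2}+\gamma L\sqrt d/(N^4\Lambda)\le1/N$.
- Since $x_i^\top\bar Mb=u_i^\top b=0$ for $i\le t+1$, the vector $\bar Mb$ lies in $\operatorname{range}\Pi$. Also $\|\bar G\|\le\|G\|_F\le N$, so $\|\bar Mb\|\le(\gamma+N)\gamma/N^4\le2N^{-4}s_t(\theta)$.
- For $0\le\lambda\le1$, we have $|s_t(\theta+\lambda b)-s_t(\theta)|\le\gamma/N^4\le N^{-4}s_t(\theta)$.

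By Lemma A.2, outside an event of probability $2e^5N^{-2}$, these hypotheses imply
$$s_{t+1}(\theta)\ge\frac{|v^\top\theta|}{\|v\|}\ge\frac{\gamma}{N^7L}.$$
A union bound over $t$ proves (4).

**Step 5: conclusion.** Since $X\tilde\beta\perp\mathcal F_{T+1}$, (4) gives $\|(X\tilde\beta-Y^\eta)_{\mathcal Q}\|\ge N^2-1$ with probability $1-o(1)$. By Step 3, the same holds when the method is run on the true data $(X,Y)$. Also $\|\zeta_{\mathcal Q}\|\le N$ with probability $1-o(1)$. Removing the conditioning, we obtain
$$\Pr\{\|X(\tilde\beta-\beta)\|\ge N^2/2\}\ge\frac{35\epsilon}{78}(1-o(1))>\frac\epsilon3 .$$
By averaging, this holds for some fixed $X$, $\beta$ and $\mathcal Z$. As $\delta_{\rm OLS}\le\sqrt d$, the Gaussian statement follows.

To equalize the variances, add to each $\zeta_j$, $j\in\mathcal Q$, an independent symmetric variable. It equals $\pm\sqrt{(\Lambda^2-1)/q}$ with total probability $q$ and is zero otherwise. The covariance becomes $\Lambda^2I_N$. The law changes by at most $Nq$ in TV, and $\delta_{\rm OLS}$ grows by at most $N\Lambda\sqrt q$. Each modified $\mu_j$ increases by at most $\Lambda\sqrt q$ and, by Jensen's inequality, does not decrease. For small $q$, the bounds on the spread and on the failure probability therefore persist. ∎

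### A.3 Proof of Theorem 3.2

**Step 1: the instance.** By adding zero rows to $S$, assume that $m=\lfloor\sqrt{Nd}/10\rfloor$. Let $\mathcal Q$ be a uniform set of $3m$ rows, with complement $\mathcal Z$. Let $X_{\mathcal Q}$ be standard Gaussian and $X_{\mathcal Z}=0$. Take $\beta\sim\mathcal N(0,\tau^2I)$ with $\tau=N^{10T+13}$. The noise is Gaussian, with standard deviation $1$ on $\mathcal Q$ and $\Lambda=N^3\tau$ on $\mathcal Z$. Again $\delta_{\rm OLS}\le\sqrt d$.

Let $\mathcal B$ be the set of $j\in\mathcal Q$ for which $S_j$ is not $1$-spanned by $S_{\mathcal Z}$. Lemma A.1 gives
$$\mathbb E|\mathcal B|\le\frac{6m^2}{N-3m}\le0.07d .$$
So $|\mathcal B|\le d/2$ with probability at least $0.86$. Fix such $S$ and $\mathcal Q$, and fix the remaining randomness of the method. Put $\mathcal R=\mathcal Q\setminus\mathcal B$.

**Step 2: what the sketch reveals.** We have $S_{\mathcal R}=S_{\mathcal Z}K$ with $\|K\|\le\sqrt{3m}$. Thus
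$$SY=S_{\mathcal B}Y_{\mathcal B}+S_{\mathcal Z}\zeta',\qquad\zeta'=\zeta_{\mathcal Z}+KY_{\mathcal R}.$$
At a TV cost of $\mathbb E\|KY_{\mathcal R}\|/\Lambda\le1/N$, we may treat $\zeta'$ as independent of $(X,\beta,\zeta_{\mathcal Q})$.

The space $\mathcal F=\ker S_{\mathcal R}\cap\zeta_{\mathcal R}^\perp$ has dimension $n\ge m$. Condition on $\zeta'$, $\zeta_{\mathcal R}$, $X_{\mathcal B}$, $Y_{\mathcal B}$ and $(I-P_{\mathcal F})X_{\mathcal R}$. This fixes $SX$ and $SY$. It also fixes the first two terms of
$$g(x)=X_{\mathcal B}^\top(X_{\mathcal B}x-Y_{\mathcal B})-X_{\mathcal R}^\top\zeta_{\mathcal R}+A(x-\beta),\qquad A=X_{\mathcal R}^\top X_{\mathcal R}.$$
The output is therefore a function of $A\beta$ and the products $Ax_t$.

Here $A=A_0+W$, where $A_0\succeq0$ is fixed and $W$ is Wishart with $n$ degrees of freedom. Independently of $W$, the vector $\beta$ is Gaussian with precision matrix $\Omega^{-2}=\tau^{-2}I+X_{\mathcal B}^\top X_{\mathcal B}$. With overall probability $1-o(1)$, we have $W\succeq I$ and $\|A\|\le N^2$.

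**Step 3: reduction to Lemma A.2.** The Wishart density is proportional to $(\det W)^{(n-d-1)/2}e^{-\operatorname{tr}W/2}$. At any $W\succeq I$, a symmetric shift of norm at most $2N^{-3}$ changes its logarithm by $O(1/N)$. So, at TV cost $o(1)$, we may replace $A$ by
$$M(G)=A+N^{-4}(G+G^\top),$$
where $G$ is a fresh $d\times d$ standard Gaussian matrix. Condition also on $A$, with $\|A\|\le N^2$.

Let $\theta$ have the conditional law of $\beta$, and replace $\beta$ by $\theta+\eta M(G)^{-1}\xi$. For small $\eta$, this costs $o(1)$ in TV, and the shift has norm at most $1$ with probability $1-o(1)$. The method now sees only $c=M(G)\theta+\eta\xi$ and the products $M(G)x_t$.

**Step 4: induction.** Write $x_{T+1}=\tilde\beta$. Let $\Pi_t$ project onto $\{x_1,\dots,x_t\}^\perp$, and put $a_t=\tau N^{-1-10t}$. We show that, with probability $1-o(1)$,
$$\|\Pi_t\theta\|\ge a_t\qquad(0\le t\le T+1).$$
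The case $t=0$ holds with probability at least $1-1/N$, because $\theta$ has variance $\tau^2$ along $\ker X_{\mathcal B}$.

For $t\le T$, use $F=0$ and the record consisting of $c$ and $(Gx_i,G^\top x_i)_{i\le t}$. Then
$$\Sigma(y)=\eta^2I+2N^{-8}\left(\|\Pi_ty\|^2\,\Pi_t+\Pi_tyy^\top\Pi_t\right).$$
Choose a unit vector $v\in\ker X_{\mathcal B}$ orthogonal to $x_1,\dots,x_{t+1}$ and to $M(G)x_1,\dots,M(G)x_t$. This is possible, since there are at most $d/2+2T+1<d$ conditions. Put $b=a_tN^{-8}v$.

Suppose that $\mathcal E$ holds and $\|\Pi_t\theta\|\ge a_t$. Then $\theta$ is $b$-stable, for the following reasons.

- We have $\|\Omega^{-1}b\|=\|b\|/\tau\le1/N$.
- The matrix $\bar M$ is symmetric and agrees with $M(G)$ on $x_1,\dots,x_t$. So $\bar Mb\in\operatorname{range}\Pi_t$. Since $\|\bar M\|\le2N^2$, we get $\|\Sigma(\theta)^{-1/2}\bar Mb\|\le2N^{-2}$.
- Since $\|b\|\le N^{-8}\|\Pi_t\theta\|$, the relative change of $\Sigma$ along the segment is $O(N^{-8})$.

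By Lemma A.2, outside an event of probability $2e^5N^{-2}$, we obtain $\|\Pi_{t+1}\theta\|\ge|v^\top\theta|\ge a_{t+1}$. A union bound completes the induction.

It follows that $\|\tilde\beta-\theta\|\ge a_{T+1}=N^2$ with probability $1-o(1)$. Undo the changes of law and use $X^\top X\succeq W\succeq I$. This gives $\|X(\tilde\beta-\beta)\|\ge N^2/2$ with overall probability at least $0.86-o(1)$. We fix an instance and equalize the variances as in Step 5 of Section A.2. ∎

### A.4 Proof of Theorem 3.3

**Common final phase.** Each sketch below contains a standard Gaussian block $\Phi$ with $n$ rows, where $dN^{1/5}\le n\le N$. By Lemma 2.1, with probability at least $1-1/N$, we have $\|\Phi\|\le N$ and the singular values of $\Phi U/\sqrt n$ lie in $1\pm(1+\log N)N^{-1/10}$. On this event, the step
$$x\leftarrow x-n(X^\top\Phi^\top\Phi X)^{-1}g(x)\tag{5}$$
multiplies $\|X(x-\hat\beta)\|$ by at most $N^{-1/20}$. It is therefore enough to reach $\|X(x-\hat\beta)\|\lesssim\delta_{\rm OLS}$. A constant number of steps (5) then finishes the proof.

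**Part (a).** The sketch-and-solve estimator has error $\lesssim\|\zeta\|$. By (1) and Markov's inequality, $\|\zeta\|\lesssim N^\ell\delta_{\rm OLS}$ with probability at least $1-1/N$. Apply (5) $\lceil20\ell\rceil$ times.

**Candidates.** In (b) and (c) we choose $k$ and $n$ so that $W=[X,Y]$ is admissible with probability at least $1-1/N$. A *candidate* is an admissible $W'=[X',Y']$ with $\Phi W'=\Phi W$. The candidates form a compact set that is determined by the sketch. Every candidate $X'$ has full column rank, because $\Phi X'=\Phi X$. Ties in the minimizations below are broken measurably.

For a candidate, put $\Delta=X'-X$ and consider the step
$$x_+=x-(X'^\top X')^{-1}g(x).\tag{6}$$
The errors $e=x-\hat\beta$ and $e_+=x_+-\hat\beta$ satisfy
$$X'^\top X'e_+=(X'^\top X'-X^\top X)e=(X'^\top\Delta+\Delta^\top X)e.$$
Take the inner product with $e_+$ and use the norm equivalence in Lemma A.3(i). This gives
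$$\|Xe_+\|^2\lesssim\|Xe_+\|\,\|\Delta e\|+\|\Delta e_+\|\,\|Xe\|.\tag{7}$$

**Part (b).** The sketch consists of $\Phi$ and a uniform sample $\mathcal I$ of $n_0=\lceil\sqrt{Nd}\rceil$ rows. Take $k=400n_0$ and $n=2(k+d+1)$. The total size is at most $1000\sqrt{Nd}$, and Lemma A.3(ii) gives admissibility.

By Lemma A.1, the expected number of rows of $X$ that are not $1$-spanned by $X_{\mathcal I}$ is at most $2n_0$. With probability at least $0.995$ there are at most $k$ such rows. In that case $\operatorname{tail}(Xz)\le\|X_{\mathcal I}z\|$ for all $z$. By Lemma A.3(i), every candidate then satisfies
$$\|\Delta z\|\lesssim\|X_{\mathcal I}z\|.\tag{8}$$

The function
$$\psi(x)=\max_{z\ne0}\frac{z^\top X_{\mathcal I}^\top(X_{\mathcal I}x-Y_{\mathcal I})}{\|\Phi Xz\|}$$
is known from the sketch. Let $x_1$ minimize $\psi$ over the OLS solutions of all candidates. Let $x_{t+1}$ minimize $\psi$ over the OLS solutions of those candidates whose gradient at $x_t$ equals $g(x_t)$. Then $x_{t+1}$ is obtained from $x_t$ by a step of the form (6).

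The true data are always eligible, so
$$\psi(x_t)\le\psi(\hat\beta)\lesssim\rho:=\|U_{\mathcal I}^\top\zeta_{\mathcal I}\|+\|U^\top\zeta\|.$$
Put $e_t=x_t-\hat\beta$ and $s_t=\|Xe_t\|$. Subtracting the sample gradients at $x_t$ and at $\hat\beta$ gives
$$\|X_{\mathcal I}e_t\|^2\le2\psi(\hat\beta)\|\Phi Xe_t\|\lesssim\rho s_t .$$
Combining this with (7) and (8),
$$s_{t+1}^2\lesssim s_{t+1}\sqrt{\rho s_t}+s_t\sqrt{\rho s_{t+1}}.$$
For the candidate that defines $x_1$, Lemma A.3(i) gives
$$s_1\le\|Y-Xx_1\|\lesssim\|Y'-X'x_1\|\le\|Y'-X'\beta\|\lesssim\|\zeta\|.$$

By (1), with probability $1-C/N$ we have $\rho\lesssim\delta_{\rm OLS}$ and $\|\zeta\|\lesssim N^\ell\delta_{\rm OLS}$. Hence, for $R=N^C\delta_{\rm OLS}$ with $C$ large enough,
$$s_1\le RN^\ell,\qquad s_{t+1}\le\max\{R^{1/2}s_t^{1/2},\ R^{1/3}s_t^{2/3}\}.$$
By induction, $s_{t+1}\le RN^{(2/3)^t\ell}$. After $\lceil\log_{3/2}\ell\rceil$ gradients the error is at most $RN$, as required.

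**Part (c).** Take $S=\Phi$, with $k=\lfloor N/2\rfloor$ and $n=\lceil N/2+N/\log N\rceil$. Since $n-k-d\ge N/(2\log N)$, admissibility fails with probability at most $2^Ne^{-N}$.

For a candidate $W'$ and a vector $\beta'$, put $\zeta'=Y'-X'\beta'$. Let $\nu'_j=\max_{z\ne0}|(X'z)_j|/\|X'z\|$, which is the analogue of $\nu_j$. Choose $(W',\beta')$ to minimize $\max_j\nu'_j|\zeta'_j|$. The minimum is attained, because the candidates form a compact set and the objective is continuous and coercive in $\beta'$. For coercivity, note that a largest entry of $X'\beta'$ has $\nu'_j\ge N^{-1/2}$.

The minimum is at most
$$\rho:=\max_j\nu_j|\zeta_j|,$$
and $\mathbb E\rho\le N\delta_{\rm OLS}$ by (1). Any two sets of $k+1$ indices intersect, so
$$\operatorname{tail}(\nu)\operatorname{tail}(\zeta)\le\rho,\qquad\operatorname{tail}(\nu')\operatorname{tail}(\zeta')\le\rho.\tag{9}$$

Let $a=\min\{\operatorname{tail}(\nu),\operatorname{tail}(\nu')\}\le1$. We have $\operatorname{tail}(Xz)\le\operatorname{tail}(\nu)\|Xz\|$, and likewise for $X'$. Lemma A.3(i) therefore gives
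$$\|\Delta z\|\lesssim a\|Xz\|\quad\text{for all }z.\tag{10}$$

Put $h=\beta-\beta'$. Apply Lemma A.3(i) at $z=(-\beta,1)$, and with the roles exchanged at $z=(-\beta',1)$. Together with (9), this yields
$$a\|\zeta-\zeta'+X'h\|\lesssim\rho,\qquad a\|\zeta-\zeta'+Xh\|\lesssim\rho.\tag{11}$$
In particular, $a\|\Delta h\|\lesssim\rho$.

We claim that $a\|Xh\|\lesssim\rho$. Assume $h\ne0$ and choose $j$ with $|(Xh)_j|\ge\|Xh\|/\sqrt N$.

- If $|(X'h)_j|<|(Xh)_j|/2$, then $\|Xh\|\le2\sqrt N\|\Delta h\|$, and the claim follows.
- Otherwise $\nu_j\ge N^{-1/2}$ and $\nu'_j\ge N^{-9/2}/2$. So $|\zeta_j|+|\zeta'_j|\lesssim\rho$, and the $j$th coordinate of the second bound in (11) proves the claim.

Now take the step (6) from $x=\beta'$. By (7), (10) and the claim,
$$\|X(x_+-\hat\beta)\|\lesssim a\|X(\beta'-\hat\beta)\|\lesssim\rho+\|U^\top\zeta\|.$$
By Markov's inequality, the right side is $\lesssim\delta_{\rm OLS}$ with probability $1-C/N$. This used one gradient and no bound on the spread. ∎

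## References

1. G.-Y. Chen, D.-Y. Xie, X. Yang, Z.-H. Zheng. Sequential preconditioned conjugate gradient method for linear statistical models. arXiv:2607.25272, 2026.
2. G.-Y. Chen, D.-Y. Xie, X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856, 2025.
3. R. Wang, Y. Ouyang, W. Xu. Iterative double sketching for faster least-squares optimization. ICML, 2022.
4. E. Dobriban, S. Liu. Asymptotics for sketching in least squares regression. NeurIPS, 2019.
5. S. Lee, S. Ng. Least squares estimation using sketched data with heteroskedastic errors. ICML, 2022.
6. M. Pilanci, M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. JMLR 17, 2016.
7. E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
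8. J. Lacotte, M. Pilanci. Optimal randomized first-order methods for least-squares problems. ICML, 2020.
9. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
10. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
11. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
12. A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. IEEE Trans. Inform. Theory 50, 2004.
13. Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. IEEE Trans. Inform. Theory 58, 2012.
14. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. 1, 2001.
15. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review 53, 2011.
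16. P. Ma, M. W. Mahoney, B. Yu. A statistical perspective on algorithmic leveraging. JMLR 16, 2015.
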